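# Rank-weighted policy gradient methods for distortion riskmetrics: when they converge, and to what

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy gradient methods that sort a batch of trajectories by return and weight each trajectory by a function of its own return and rank. The variance-reduced estimator used to optimize distortion riskmetrics (DRMs) has this form, as do best-of-$m$ selection, elite selection and fitness shaping. Such an update does not follow the DRM gradient. It seeks an equilibrium of a contest among the trajectories.

We determine exactly which weights can be made to work. The natural gradient version converges in every finite-horizon Markov decision process (MDP) if and only if two second derivatives of the Bernstein polynomial of the weights are nonnegative and do not both vanish identically. If either is negative somewhere, then finding an approximate equilibrium is PPAD-hard. For a distortion function $h$, nonnegative returns and large batches, the criterion reads $h''\le 0\le h'''$. Without Fisher preconditioning, every rank-dependent rule cycles in some MDP with three decision states. Finally, we find the exact worst-case ratio between the optimal DRM and the DRM of an equilibrium.

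## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected return by another functional of the return distribution. Distortion riskmetrics [5] form a large family of such functionals, containing conditional value at risk, the dual power measure and Gini deviation.

Pachal, Maniyar and Prashanth [1] give a cubic-regularized policy Newton method for DRMs and analyze it with plug-in estimates of the gradient and Hessian. Their experiments use a different estimate. Following [2], they discard all terms that involve two trajectories and are left with

$$\frac1m\sum_{i=1}^m R_{(i)}\,h'\Big(1-\frac im\Big)\nabla l_{(i)}.\tag{1}$$

Here $R_{(1)}\le\dots\le R_{(m)}$ are the sorted returns and $\nabla l_{(i)}$ is the score of the trajectory of rank $i$. They report that this update, run with Gini deviation, reaches a higher *mean* return than a risk-neutral method.

Sorting makes the trajectories dependent, so the discarded terms do not have mean zero. The mean of (1) can point opposite to the DRM gradient for every batch size (Example 1). The theory of DRM policy gradients therefore does not cover the method that is run. We ask when this method converges and what it converges to, and we answer for all rules that weight a trajectory by its own return and rank.

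**Table 1.** Classification of some rank rules. A ✓ means that the natural gradient version converges in every MDP.

| Rule | Class | Converges | Finding an equilibrium |
|---|---|---|---|
| (1), Gini deviation or dual power with exponent 2 | dissipative | ✓ | polynomial |
| (1), exponential DRM, nonnegative returns | dissipative | ✓ | polynomial |
| (1), exponential DRM, signed returns, $m\ge3$ | expansive | ✗ | PPAD-hard |
| (1), any strictly convex (risk-averse) $h$ | expansive | ✗ | PPAD-hard |
| Keep the best of $m\ge 3$ | dissipative | ✓ | polynomial |
| Keep the best $k$ of $m$, $2\le k<m$ | expansive | ✗ | PPAD-hard |
| Logarithmic rank weights [7], $m\ge3$ | dissipative | ✓ | polynomial |
| Centered ranks [8] | neutral | ✗ | polynomial |

**Our contributions.** First, we give a necessary and sufficient condition on the weights for natural policy gradient to converge in every MDP (Theorem 2). Second, we prove that the same inequalities separate polynomial-time solvability from PPAD-hardness (Theorem 3), so the obstruction does not depend on the choice of optimizer. Third, we show that no rank-dependent rule is guaranteed to converge once either Fisher preconditioning or the tabular parameterization is dropped (Theorem 4). Cubic-regularized steps can cycle as well (Corollary 1). Finally, we determine exactly how far an equilibrium can be from DRM-optimal (Theorem 5). For Gini deviation and nonnegative returns, the equilibrium may have zero deviation, but it always has at least a third of the optimal mean.

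**Related work.** Estimators that do target a DRM or an order-statistic objective are developed in [1, 3, 4]. Our results do not affect them, or the stationarity theorem of [1].

In [6], the authors study rank-weighted natural gradient flows for black-box optimization. They observe that these need not be gradient flows, and that threshold weights improve a quantile in the infinite-batch limit. In RL, linear rank weights are related to the win rate against a frozen policy in [10], and elite selection is studied in [9]. The view of a group-based update as a symmetric game appears in [11], and best-of-$k$ alignment games are studied in [12]. Lemma 1 is an instance of this view.

The closest mathematical work is [13], on rank-based mean field games. For absolutely continuous laws, its Remark 3.4 shows that the two inequalities in our Definition 3 imply monotonicity of the game. Theorem 1 is the same integration by parts, extended to atoms. The passage from monotonicity to convergence uses the relative entropy argument of [14, 15, 16]. To our knowledge, the converse, the hardness theorem, the failure of the plain gradient for every rule, and the exact DRM ratio are new.

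The negative results rest on an embedding lemma, whose skew-symmetric part is in the spirit of nontransitive dice [19]. Theorem 4(a) uses a spiral of the kind found by Shapley for fictitious play [17]. Theorem 4(b) has a precedent for matrix games in [18]. The upper bound in Theorem 5(a) resembles the argument of [21].

## 2 Problem formulation

Consider an MDP with finitely many states, a finite action space $\mathbb A$, an initial distribution and horizon $T$. The return $R$ is the cumulative discounted reward. We fix a compact interval $I$ with nonempty interior and consider only MDPs whose returns lie in $I$. A *bandit* is an MDP with $T=1$ and one initial state.

We add the time and the accumulated reward to the state, and write $\mathbb X$ for the set of reachable nonterminal augmented states. The size of an MDP is the size of this augmented description. Every history-dependent randomized policy has the same return law as some policy $\pi(a|x)$ on $\mathbb X$. The set $\mathcal P$ of these laws is a polytope, being a linear image of the set of occupancy measures. Our counterexamples pay a single final reward and need no augmentation.

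Write $\mu_\theta$ for the return law of $\pi_\theta$, $F_\mu$ for the distribution function of $\mu$, and $\langle U,\mu\rangle=\int U\,d\mu$. For nonnegative returns, the DRM with distortion function $h$, $h(0)=0$, is
$$\rho_h(\mu)=\int_0^\infty h(1-F_\mu(r))\,dr .$$

**Definition 1 (Rank rule).** A rank rule consists of a batch size $m\ge2$ and functions $\phi_1,\dots,\phi_m:I\to\mathbb R$. Draw $m$ independent trajectories from $\pi_\theta$ and sort them by increasing return, breaking ties at random. With $l=\sum_t\log\pi_\theta(A_t|X_t)$, put
$$\widehat g(\theta)=\frac1m\sum_{i=1}^m\phi_i(R_{(i)})\nabla l_{(i)},\qquad G(\theta)=\mathbb E\,\widehat g(\theta).$$

Associate with the rule its Bernstein polynomial
$$\Phi(r,u)=\sum_{i=1}^m\phi_i(r)\binom{m-1}{i-1}u^{i-1}(1-u)^{m-i},\qquad (r,u)\in I\times[0,1].$$
Subscripts on $\Phi$ denote partial derivatives. For a finitely supported law $\mu$, define
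$$F_\mu(r,z)=F_\mu(r-)+z\,\mu\{r\},\qquad U_\mu(r)=\int_0^1\Phi\big(r,F_\mu(r,z)\big)\,dz .$$

**Definition 2 ($\epsilon$-equilibrium).** The gap of $\mu\in\mathcal P$ is
$$\operatorname{gap}(\mu)=\max_{\nu\in\mathcal P}\langle U_\mu,\nu-\mu\rangle .$$
A law, or a policy with that law, is an $\epsilon$-equilibrium if its gap is at most $\epsilon$. It is an equilibrium if its gap is zero.

An equilibrium exists by Kakutani's theorem, since $\mu\mapsto U_\mu$ is continuous on $\mathcal P$.

## 3 Rank-weighted policy gradient theorem

The following assumptions are in force throughout.

**(A1)** Each $\phi_i$ is real analytic on a neighborhood of $I$. We put $B=\max_i\max_I|\phi_i|$.

**(A2)** The functions $\phi_i$ are not all equal. Equivalently, $\Phi_u\not\equiv0$.

Assumption (A1) places no restriction on how the weight depends on the rank. If (A2) fails, the rule is REINFORCE for an expected utility.

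**Lemma 1.** *A trajectory with return $r$, ranked against $m-1$ independent draws from $\mu$, has expected weight $U_\mu(r)$. Consequently,*
$$G(\theta)=\mathbb E\big[U_{\mu_\theta}(R)\nabla l\big]=\nabla_{\theta'}\langle U_{\mu_\theta},\mu_{\theta'}\rangle\big|_{\theta'=\theta}.$$

*Proof.* See Appendix B.1. ∎

**Example 1.** Take two actions with sure returns $1$ and $2$, the second chosen with probability $p=1/(1+e^{-\theta})$. For Gini deviation, $h(t)=t-t^2$, we have $\rho_h=p(1-p)$ and $\nabla\rho_h=p(1-p)(1-2p)$. Put $q=1-1/m$. Rule (1) has $\Phi=r(1-2q(1-u))$, so $U(2)=2-2qp$ and $U(1)=1-q(1+p)$. Hence
$$G=p(1-p)\big(1+q(1-p)\big)>0 .$$
For $p>1/2$ and every $m$, the sign of $G$ is opposite to that of $\nabla\rho_h$. Thus the estimate in Lemma 3 of [1] is not consistent.

The next result measures how the weights react when the policy changes.

**Theorem 1 (Dissipation identity).** *For finitely supported laws $\mu,\nu$ on $I$, let $\mathcal D(\mu,\nu)=-\langle U_\mu-U_\nu,\mu-\nu\rangle$. Put $\mu^t=t\mu+(1-t)\nu$, $F^t=F_{\mu^t}$ and $D=F_\mu-F_\nu$. Then*
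$$\mathcal D(\mu,\nu)=\frac12\int_0^1\Big[\int_I D(r)^2\,\Phi_{ru}\big(r,F^t(r)\big)\,dr+\sum_r\mu^t\{r\}\int_0^1D(r,z)^2\,\Phi_{uu}\big(r,F^t(r,z)\big)\,dz\Big]dt .$$

*Proof.* See Appendix B.2. ∎

**Definition 3.** A rule is

- *neutral* if $\Phi_{ru}\equiv\Phi_{uu}\equiv0$;
- *dissipative* if $\Phi_{ru}\ge0$ and $\Phi_{uu}\ge0$ on $I\times[0,1]$ and it is not neutral;
- *expansive* otherwise.

**Lemma 2.** *For a neutral rule, $\mathcal D\equiv0$. For a dissipative rule, $\mathcal D(\mu,\nu)>0$ whenever $\mu\ne\nu$.*

*Proof.* See Appendix B.3. ∎

Our main tool says that every rule can realize any skew-symmetric interaction between actions. An expansive rule can also add any positive semidefinite one.

**Lemma 3 (Embedding).** *For every rule there is a constant $\kappa$, positive if the rule is expansive, with the following property. Let $b\in\mathbb R^n$, let $K\in\mathbb R^{n\times n}$ be skew-symmetric, let $P=\sum_{k=1}^p\ell_k\ell_k^\top$, and let $\varepsilon\in(0,1)$. Then there are $\lambda>0$ and finitely supported signed measures $\nu_0,\chi_1,\dots,\chi_n$ such that:*

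1. *$\nu_y=\nu_0+\sum_i y_i\chi_i$ is a probability law on $I$ whenever $\|y\|_\infty\le n$.*
2. *With $V_i(y)=\lambda^{-1}\langle U_{\nu_y},\chi_i\rangle$, each component of $V(y)-b-(K+\kappa P)y$, and each of its first partial derivatives, has absolute value at most $\varepsilon$ on $[0,1]^n$.*

*If the entries of $b,K,\ell_k$ are rational and bounded by $\Gamma$, then the measures are rational and computable in polynomial time, and $1/\lambda\le\operatorname{poly}(n,p,\Gamma,1/\varepsilon)$.*

*Proof.* See Appendix B.4. ∎

## 4 Rank-weighted natural policy gradient algorithm

The small-step limit of ascent along $\widehat g$ is the *plain flow* $\dot\theta=G(\theta)$.

For the tabular softmax policy $\pi_\theta(a|x)\propto e^{\theta_{x,a}}$, put
$$Q_\theta(x,a)=\mathbb E_{\pi_\theta}\big[U_{\mu_\theta}(R)\mid x,a\big].$$
Let $d_\theta(x)$ be the probability of visiting $x$, and let $\Sigma_x=\operatorname{diag}(\pi)-\pi\pi^\top$ with $\pi=\pi_\theta(\cdot|x)$. The Fisher matrix $\mathcal F=\mathbb E[\nabla l\,\nabla l^\top]$ is block diagonal with blocks $d_\theta(x)\Sigma_x$. By Lemma 1, the corresponding block of $G$ is $d_\theta(x)\Sigma_xQ_\theta(x,\cdot)$. Thus $\mathcal FQ_\theta=G$, and the *natural flow* is $\dot\theta=Q_\theta$.

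Its sample-based version uses a simulator that can be started from any state.

> **Algorithm 1.** Input: $\theta_1$ and step sizes $\eta_k>0$. For $k=1,2,\dots$:
>
> 1. Draw $m-1$ trajectories from $\pi_{\theta_k}$.
> 2. For each $(x,a)$, complete one episode from $(x,a)$ using $\pi_{\theta_k}$. If its return $R$ has rank $i$ against the trajectories of step 1, set $\widehat Q_k(x,a)=\phi_i(R)$.
> 3. Set $\theta_{k+1}=\theta_k+\eta_k\widehat Q_k$.

We have $|\widehat Q_k|\le B$, and $\mathbb E[\widehat Q_k\mid\theta_k]=Q_{\theta_k}$ by Lemma 1. The next lemma explains why Definition 2 is the relevant solution concept.

**Lemma 4.** *If the return law converges along the natural flow, then its limit is an equilibrium.*

*Proof.* See Appendix B.5. ∎

## 5 Main results

**Theorem 2 (Exact convergence criterion).** *The return law converges along the natural flow, in every MDP and from every initial parameter, if and only if the rule is dissipative. More precisely:*

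*(a) Suppose the rule is dissipative. Every MDP has a unique equilibrium law $\mu^*$, and $\mu_{\theta(t)}\to\mu^*$ along the natural flow. If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then $\mu_{\theta_k}\to\mu^*$ almost surely in Algorithm 1. If instead $\theta_1=0$, $\eta_k=B^{-1}\sqrt{2\log|\mathbb A|/N}$, and $\bar\theta$ is uniform on $\{\theta_1,\dots,\theta_N\}$, then*
$$\mathbb E\,\mathcal D(\mu_{\bar\theta},\mu^*)\le BT\sqrt{\frac{2\log|\mathbb A|}{N}} .$$

*(b) Suppose the rule is not dissipative. There is a three-armed bandit with a unique equilibrium policy such that the following holds from every other initial policy. Along the natural flow, the gap stays bounded away from zero and the return law does not converge. In Algorithm 1, the gap stays bounded away from zero with a probability that tends to one as $\sum\eta_k^2\to0$.*

*Proof.* See Appendix C.1. ∎

One might hope to repair case (b) by averaging, momentum or second-order steps. Averaging does repair the neutral rules. For expansive rules, no polynomial-time method finds an approximate equilibrium unless all of PPAD can be solved in polynomial time.

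**Theorem 3 (Complexity dichotomy).** *Fix a rule. Consider the problem of finding an $\epsilon$-equilibrium policy of a given MDP with rational data.*

*(a) If the rule is dissipative or neutral, and the $\phi_i$ are polynomial-time computable, then the problem can be solved in time polynomial in $1/\epsilon$ and the size of the MDP.*

*(b) If the rule is expansive, then the problem is PPAD-hard. This holds even for $T=1$, two actions, and $\epsilon$ inverse polynomial in the size of the MDP.*

*Proof.* See Appendix C.2. ∎

Theorem 2(a) uses Fisher preconditioning and a tabular policy. Neither can be dropped, for any rule.

**Theorem 4 (Plain gradient and linear features).** *For every rule, the following hold.*

*(a) There is an MDP with $T=2$, two actions and three states at which the action matters, on which the plain flow fails for the tabular softmax policy. From a nonempty open set of initial parameters, the return law does not converge and the gap does not tend to zero.*

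*(b) Let $X$ be a $C^1$ vector field on a closed cube $\mathcal C\subset\mathbb R^d$, and let $\varepsilon>0$. There are a bandit, a policy class $\pi_\theta(a)\propto e^{\langle\theta,\psi_a\rangle}$ with $\theta\in\mathbb R^d$, and $c>0$ such that $\|cG-X\|_{C^1(\mathcal C)}\le\varepsilon$. The same statement holds with $\mathcal F^{-1}G$ in place of $G$.*

*Proof.* See Appendix C.3. ∎

The cubic-regularized step of [1] inherits this behavior when it is driven by $G$, whatever bounded matrix serves as the Hessian.

**Corollary 1.** *For every rule there are a bandit and a log-linear policy class on $\mathbb R^2$ with the following property. Let $H_k$ be symmetric matrices with $\|H_k\|\le C$, and let $\theta_{k+1}-\theta_k$ maximize*
$$\langle G(\theta_k),\Delta\rangle+\tfrac12\langle H_k\Delta,\Delta\rangle-\tfrac\alpha6\|\Delta\|^3 .$$
*If $\alpha$ is large enough in terms of $C$, and $\frac12\le\|\theta_1\|\le2$, then the iterates remain in this annulus and wind around the origin infinitely often.*

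*Proof.* See Appendix C.4. ∎

## 6 Application to distortion riskmetrics

We now return to rule (1).

**Lemma 5.** *Let $h\in C^3[0,1]$ be nonlinear.*

*(a) Let $I=[0,r_{\max}]$. If $h''\le0\le h'''$, then rule (1) is dissipative for every $m$. Otherwise it is expansive for all large $m$.*

*(b) Let $0$ be interior to $I$. If $h$ is a concave quadratic, then rule (1) is dissipative for every $m$. Otherwise it is expansive for all large $m$.*

*Proof.* See Appendix A. ∎

The two distortions used in the experiments of [1] are concave quadratics. For both, Theorem 1 gives
$$\mathcal D(\mu,\nu)=\Big(1-\frac1m\Big)\int(F_\mu-F_\nu)^2\,dr .$$
Theorem 2(a) then bounds the squared Cramér distance to the equilibrium.

It remains to ask how good the equilibrium is. For $\phi_i(r)=w_ir$, write $\Phi=rW(u)$ and put $h_m(t)=\int_0^tW(1-v)\,dv$. Then
$$\rho_{h_m}(\mu)=\mathbb E\Big[\frac1m\sum_i w_iR_{(i)}\Big]$$
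is the finite-batch version of the DRM. For rule (1), $h_m\to h$ uniformly as $m\to\infty$.

**Theorem 5 (Quality of the equilibrium).** *Let $I=[0,1]$ and $\phi_i(r)=w_ir$, where $w_1\le\dots\le w_m$ and $\sum_i w_i>0$. Let $\mu^*$ be an equilibrium of any MDP.*

*(a) We have*
$$\max_{\nu\in\mathcal P}\rho_{h_m}(\nu)\le C_m\,\rho_{h_m}(\mu^*),\qquad C_m=2-\inf_{0<t\le1}\frac{t\,h_m'(t)}{h_m(t)} .$$
*For every such rule, no smaller constant is valid, even for two-armed bandits.*

*(b) We have $\max_{\nu\in\mathcal P}\mathbb E_\nu R\le\big(1+\|h_m''\|_\infty/w_m\big)\,\mathbb E_{\mu^*}R$.*

*(c) If the initial state and the transitions are deterministic, then the point mass at the largest achievable return is an equilibrium.*

*Proof.* See Appendix D. ∎

For the dual power measure $h(t)=2t-t^2$, we get $h_m(t)=2t-(1-\frac1m)t^2$ and $C_m=2m/(m+1)$. The limit of Algorithm 1 thus attains at least half of the optimal value, and in some bandits barely more.

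For Gini deviation, $h_m(t)=t-(1-\frac1m)t^2$ and $C_m=m$, so no constant-factor guarantee survives for large batches. The factor in (b), however, is less than $3$. In a deterministic MDP, Algorithm 1 converges to the maximal mean and to *zero* Gini deviation. This suggests a reason for the high mean returns reported in [1]. It is not a proof about those runs, which use other optimizers and, in some cases, function approximation or negative returns.

## 7 Conclusions

We classified the policy gradient rules that weight a trajectory by its own return and rank. Dissipative rules converge globally under the natural gradient. Neutral rules can cycle, but their averages approach equilibrium. Expansive rules lead to a PPAD-hard problem. For DRMs with nonnegative returns, the boundary is $h''\le0\le h'''$, and Theorem 5 gives the exact worst-case cost of discarding the cross-trajectory terms. Our sample-based guarantee uses a simulator, and a version that uses only on-policy trajectories remains to be worked out.

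## Organization of the supplementary material

Appendix A verifies Table 1 and Lemma 5. Appendix B proves the claims in Sections 3 and 4, including the embedding lemma. Appendix C proves the main results, and Appendix D proves Theorem 5.

## A Examples of rank rules

Let $W$ be the Bernstein polynomial of the numbers $w_1,\dots,w_m$, and let $\Delta$ be the forward difference. Then
$$W'(u)=(m-1)\,\mathbb E\,\Delta w_{1+\mathrm{Bin}(m-2,u)},\qquad W''(u)=(m-1)(m-2)\,\mathbb E\,\Delta^2w_{1+\mathrm{Bin}(m-3,u)}.\tag{2}$$

**Proof of Lemma 5.** Here $w_i=h'(1-i/m)$, $\Phi_{ru}=W'$ and $\Phi_{uu}=rW''$. By the mean value theorem, $m\Delta w_i$ and $m^2\Delta^2w_i$ are values of $-h''$ and $h'''$ at points within $2/m$ of $1-i/m$.

If $h''\le0\le h'''$, then $W'\ge0$ and $W''\ge0$ by (2). Moreover $h''(0)<0$, because $h''$ is nondecreasing and not identically zero. Hence $w_m>w_1$ and $W'\not\equiv0$. If $h$ is quadratic, then also $W''\equiv0$. This proves both sufficiency claims.

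By (2) and the law of large numbers, $W'(u)\to-h''(1-u)$ and $W''(u)\to h'''(1-u)$ as $m\to\infty$. The rule is therefore expansive for all large $m$ unless $h''\le0$ and $rh'''\ge0$ for every $r\in I$. This proves the remaining claims. ∎

**The entries of Table 1.** The exponential DRM $h(t)=1-e^{-at}$ has $\Delta w>0$ and $\Delta^2w>0$, so $\Phi_{ru}>0$ and, for $m\ge3$, $\Phi_{uu}$ has the sign of $r$. A strictly convex $h$ has $\Delta w<0$, so $\Phi_{ru}<0$.

The last four rules have $\phi_i(r)=w_i$. Thus $\Phi=W$, and only $W''$ matters.

- Centered ranks are affine in $i$, so $W''\equiv0$.
- The weights $\mathbf 1\{i=m\}$ and $\max\{0,\log(m/2+1)-\log(m+1-i)\}$ are convex in $i$. They are not affine when $m\ge3$.
- For $w_i=\mathbf 1\{i>m-k\}$, $W'$ is a positive multiple of $u^{m-k-1}(1-u)^{k-1}$. This decreases near $u=1$ when $k\ge2$.

## B Proofs of the claims in Sections 3 and 4

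### B.1 Proof of Lemma 1

Break ties with independent uniform labels in $[0,1]$. If a trajectory has return $r$ and label $z$, then each other draw is ranked below it with probability $F_\mu(r,z)$, independently. Its expected weight is therefore $\Phi(r,F_\mu(r,z))$, and averaging over $z$ gives $U_\mu(r)$. Exchangeability gives the first formula for $G$, and the likelihood ratio identity gives the second. ∎

### B.2 Proof of Theorem 1

Let $r_1<\dots<r_n$ be the union of the two supports, and put $c(r,z)=\int_0^1\Phi_u(r,F^t(r,z))\,dt$. Then
$$\Phi(r,F_\mu(r,z))-\Phi(r,F_\nu(r,z))=c(r,z)D(r,z),\qquad \partial_zD(r,z)=(\mu-\nu)\{r\}.$$
Integrating by parts at each $r_j$ gives
$$\langle U_\mu-U_\nu,\mu-\nu\rangle=\sum_j\int_0^1cD\,\partial_zD\,dz=\frac12\sum_j\big[cD^2\big]_{z=0}^{z=1}-\frac12\sum_j\int_0^1D^2\,\partial_zc\,dz .$$
Since $\partial_zc=\int_0^1\mu^t\{r\}\,\Phi_{uu}(r,F^t(r,z))\,dt$, the last sum gives the second term of the theorem.

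For the boundary terms, note that $D(r_1,0)=D(r_n,1)=0$ and $D(r_j,1)=D(r_{j+1},0)=D(r_j)$. Also $F^t$ is constant on $[r_j,r_{j+1})$, so
$$c(r_j,1)-c(r_{j+1},0)=-\int_{r_j}^{r_{j+1}}\!\int_0^1\Phi_{ru}(r,F^t(r))\,dt\,dr .$$
This gives the first term. ∎

### B.3 Proof of Lemma 2

The neutral case is immediate. Let the rule be dissipative and let $\mu\ne\nu$. Both integrands in Theorem 1 are nonnegative.

Suppose $\Phi_{ru}\not\equiv0$. On some interval $(r_j,r_{j+1})$, the function $D$ is a nonzero constant. As $r$ ranges over this interval and $t$ over $(0,1)$, the point $(r,F^t(r))$ sweeps out an open rectangle. By analyticity, $\Phi_{ru}$ does not vanish identically there, so the first term is positive.

Suppose $\Phi_{ru}\equiv0$. Then $\Phi_{uu}$ is a nonzero polynomial in $u$ alone. Choose $r$ with $\mu\{r\}\ne\nu\{r\}$. For $0<t<1$ we have $\mu^t\{r\}>0$, so $F^t(r,\cdot)$ is strictly increasing. Also $D(r,\cdot)$ has at most one zero. Hence the second term is positive. ∎

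### B.4 Proof of Lemma 3

**Step 1: constants.** Choose a rational interior point $(r_0,u_0)$ of $I\times[0,1]$ with $c=\Phi_u(r_0,u_0)\ne0$. If the rule is expansive, require also that $\Phi_{ru}<0$ or $\Phi_{uu}<0$ at this point. This is possible because $\Phi_u$ cannot vanish on an open set where one of its derivatives is negative. For positive rationals $\alpha,\beta$, put
$$\kappa_0=-10\,\alpha\,\Phi_{ru}(r_0,u_0)-\tfrac{25}{6}\,\beta\,\Phi_{uu}(r_0,u_0),\qquad \kappa=\frac{\kappa_0}{7|c|}.$$
In the expansive case, choose $\alpha,\beta$ so that $\kappa_0>0$. Otherwise take $\alpha=\beta=1$.

**Step 2: two patterns.** Let $\sigma,\tau$ be the piecewise linear functions on $[0,6]$ whose values at $0,1,\dots,6$ are
$$\sigma:\ (0,1,-3,3,-1,0,0),\qquad \tau:\ (0,0,1,-3,3,-1,0).$$
The nonzero increments of each are $1,-4,6,-4,1$, the coefficients of a fourth difference. Direct calculation gives
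$$\int\sigma\,d\tau=-\int\tau\,d\sigma=7,\qquad \int\sigma\,d\sigma=\int\tau\,d\tau=0,\qquad \int\lceil t\rceil\,\sigma\,d\sigma=-10,\qquad \int t\,\sigma\,d\sigma=-\tfrac{25}6.\tag{3}$$
These values do not change when the patterns are translated by an integer.

**Step 3: the laws.** Let $s>0$ be small, and put $y_0=1$ and $K_{i0}=b_i$. Define a function $\delta$ on $[0,J]$, affine in $y$, by concatenating blocks of length 6:

- for each pair $0\le j<i\le n$, the block $s\,\big(y_j\sigma+\operatorname{sgn}(c)K_{ij}\,y_i\tau\big)$;
- for each $k\le p$, the block $\langle\ell_k,y\rangle\,\sigma$.

Let $\nu_y$ be supported on the points $r_j=r_0+\alpha s^2j$, $0\le j\le J+1$, with
$$F_{\nu_y}(r_j)=u_0+\beta s^2j+s^4\delta(j)\quad(0\le j\le J),\qquad F_{\nu_y}(r_{J+1})=1 .$$
Suppose $s$ is below a suitable inverse polynomial in $n,p,\Gamma$. Then all the points lie in $I$, and all masses are positive for $\|y\|_\infty\le n$. This proves claim 1.

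**Step 4: expansion.** Put $\delta^i=\partial\delta/\partial y_i$. By the definition of $U$,
$$\langle U_{\nu_y},\chi_i\rangle=s^4\int_0^J\Phi\big(r_0+\alpha s^2\lceil t\rceil,\ u_0+\beta s^2t+s^4\delta(t)\big)\,d\delta^i(t).$$
Below, the constants in $O(\cdot)$ are polynomial in $n,p,\Gamma$. The bounds hold uniformly on $[0,1]^n$, and also after one differentiation in $y$. Write $\omega(t)=(r_0+\alpha s^2\lceil t\rceil,\,u_0+\beta s^2t)$. By Taylor's theorem, the integral equals
$$\int\Phi(\omega)\,d\delta^i+s^4\int\Phi_u(\omega)\,\delta\,d\delta^i+O(s^8).$$

The first term is a linear combination of fourth differences, with step $s^2$, of the function
$$v\mapsto\int_0^1\Phi(r_0+\alpha v,\,u_0+\beta v-\beta s^2z)\,dz .$$
This function has a bounded fourth derivative, so the first term is $O(s^8)$.

In the second term, we have
$$\Phi_u(\omega(t))=c+s^2\big(\alpha\Phi_{ru}(r_0,u_0)\lceil t\rceil+\beta\Phi_{uu}(r_0,u_0)\,t\big)+O(s^4).$$
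We apply (3) block by block, with errors $O(s^4)$. The block of the pair $j<i$ contributes $7|c|s^2K_{ij}y_j$ to component $i$. If $j\ge1$, it also contributes $7|c|s^2K_{ji}y_i$ to component $j$. The block of $\ell_k$ contributes $s^2\kappa_0\langle\ell_k,y\rangle(\ell_k)_i$ to component $i$. Hence
$$\langle U_{\nu_y},\chi_i\rangle=7|c|\,s^{10}\big(b+(K+\kappa P)y\big)_i+O(s^{12}).$$
Take $\lambda=7|c|s^{10}$, and let $1/s$ be a large enough integer of size $\operatorname{poly}(n,p,\Gamma,1/\varepsilon)$. The construction uses only rational arithmetic on the data and on fixed constants. ∎

### B.5 Proof of Lemma 4

Suppose $\mu_{\theta(t)}\to\mu$. Let $Q^\infty$ be the optimal action value function for the terminal reward $U_\mu(R)$. We show by backward induction that $Q_{\theta(t)}(x,\cdot)\to Q^\infty(x,\cdot)$ for every $x$.

At the last stage this follows from $U_{\mu_{\theta(t)}}\to U_\mu$. Suppose it holds at $x$. If $a$ does not maximize $Q^\infty(x,\cdot)$, then its logit falls behind that of a maximizer at a linear rate, so its probability tends to zero. The value of $x$ therefore tends to $\max_aQ^\infty(x,a)$. This gives the claim at the preceding stage.

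At the initial stage we obtain $\langle U_\mu,\mu\rangle=\max_{\nu\in\mathcal P}\langle U_\mu,\nu\rangle$. ∎

## C Proofs of the claims in Section 5

### C.1 Proof of Theorem 2

Let $\pi'$ be a policy with law $\nu$ and visit probabilities $d'(x)$, so that $\sum_xd'(x)=T$. Put
$$\Psi(\theta)=\sum_xd'(x)\,\mathrm{KL}\big(\pi'(\cdot|x)\,\|\,\pi_\theta(\cdot|x)\big).$$
Telescoping the value function of $\pi_\theta$ along a trajectory of $\pi'$ gives the performance difference identity
$$\sum_xd'(x)\big\langle\pi'(\cdot|x)-\pi_\theta(\cdot|x),\,Q_\theta(x,\cdot)\big\rangle=\langle U_{\mu_\theta},\nu-\mu_\theta\rangle.\tag{4}$$
Along the natural flow, $-\dot\Psi$ equals the left side of (4). For Algorithm 1, we have
$$0\le\Psi(\theta_{k+1})-\Psi(\theta_k)+\eta_k\sum_xd'(x)\big\langle\pi'(\cdot|x)-\pi_{\theta_k}(\cdot|x),\,\widehat Q_k(x,\cdot)\big\rangle\le\tfrac12\eta_k^2B^2T.\tag{5}$$
Indeed, the middle expression is $\sum_xd'(x)\big[\log\mathbb E_a e^{\eta_k\widehat Q_k(x,a)}-\eta_k\mathbb E_a\widehat Q_k(x,a)\big]$, with $a\sim\pi_{\theta_k}(\cdot|x)$. The two bounds are Jensen's inequality and Hoeffding's lemma.

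**Part (a).** Let $\mu^*$ be an equilibrium. Since $\langle U_{\mu^*},\mu-\mu^*\rangle\le0$,
$$\mathcal D(\mu,\mu^*)\le\langle U_\mu,\mu^*-\mu\rangle\le\operatorname{gap}(\mu)\qquad(\mu\in\mathcal P).\tag{6}$$
Uniqueness follows from Lemma 2.

Take $\nu=\mu^*$ above, and write $\mathcal D_\theta=\mathcal D(\mu_\theta,\mu^*)$. This is a polynomial in the action probabilities, so it is Lipschitz in $\theta$. By Lemma 2 and compactness of $\mathcal P$, the convergence $\mathcal D_\theta\to0$ implies $\mu_\theta\to\mu^*$.

Along the flow, $\dot\Psi\le-\mathcal D_\theta$ by (4) and (6). Thus $\mathcal D_{\theta(t)}$ is nonnegative, integrable and Lipschitz in $t$, and hence tends to zero.

For Algorithm 1, (4)–(6) give
$$\sum_{k\le N}\eta_k\,\mathbb E\mathcal D_{\theta_k}\le\Psi(\theta_1)+\tfrac12B^2T\sum_{k\le N}\eta_k^2 .$$
Since $\Psi(0)\le T\log|\mathbb A|$, the bound for constant steps follows.

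For square-summable steps, we get $\sum_k\eta_k\mathcal D_{\theta_k}<\infty$ almost surely. The Lipschitz property gives
$$|\mathcal D_{\theta_{k+1}}^2-\mathcal D_{\theta_k}^2|\le C\eta_k(2\mathcal D_{\theta_k}+C\eta_k),$$
which is summable. So $\mathcal D_{\theta_k}$ converges, and its limit is zero because $\sum\eta_k=\infty$.

**Part (b).** Index three actions modulo 3, and let $(K\pi)_a=\pi_{a-1}-\pi_{a+1}$. Put $A=K+\vartheta\,\mathrm{Id}$, where $\vartheta=0$ for a neutral rule and $\vartheta=1/2$ for an expansive one. Apply Lemma 3 with $b=0$, $K+\kappa P=A$ and $\varepsilon=1/10$. Give action $a$ the return law $\nu_0+\chi_a$.

The policy $\pi$ then has law $\nu_\pi$, and $Q(a)=\lambda V_a(\pi)$ up to a term that does not depend on $a$. The Jacobian of $V$ is within $3/10$ of $A$ in operator norm.

If $\pi$ is on the boundary of the simplex, then some $a$ has $\pi_a>0=\pi_{a-1}$. For this $a$,
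$$(A\pi)_{a+1}-(A\pi)_a=(1-\vartheta)\pi_a+(1+\vartheta)\pi_{a+1}\ge\tfrac12>2\varepsilon,$$
so $\pi$ is not an equilibrium. Hence any equilibrium $\pi^*$ is interior, and $V(\pi^*)$ is a constant vector.

The matrix $A$ preserves the plane $\mathbf 1^\perp$ and satisfies $\|Av\|\ge\sqrt3\|v\|$ there. The projection of $V(\pi)-V(\pi^*)$ onto this plane thus has norm at least $(\sqrt3-\frac3{10})\|\pi-\pi^*\|$. So the equilibrium is unique.

Next,
$$\langle\pi-\pi^*,V(\pi)\rangle=\langle\pi-\pi^*,V(\pi)-V(\pi^*)\rangle\ge0.\tag{7}$$
For a neutral rule, this quantity is zero by Lemma 2. For an expansive rule, it is at least $(\frac12-\frac3{10})\|\pi-\pi^*\|^2$.

Take $\pi'=\pi^*$. By (7), $\Psi$ is nondecreasing along the flow, so the policy stays outside a neighborhood of $\pi^*$. The gap is continuous and vanishes only at $\pi^*$, so it stays bounded away from zero. By Lemma 4, the return law cannot converge.

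For Algorithm 1, (5) and (7) bound $\Psi(\theta_k)-\Psi(\theta_1)$ below by a centered martingale of variance at most $4B^2\sum\eta_k^2$. By Kolmogorov's inequality, $\inf_k\Psi(\theta_k)\ge\Psi(\theta_1)/2$ with probability at least $1-16B^2\sum\eta_k^2/\Psi(\theta_1)^2$. On this event the gap stays bounded away from zero. ∎

### C.2 Proof of Theorem 3

**Part (a).** Run Algorithm 1 with the constant step of Theorem 2(a), using the exact values $Q_{\theta_k}$ computed by backward induction. Let $\bar\mu$ be the average of $\mu_{\theta_1},\dots,\mu_{\theta_N}$. It is the law of the policy obtained by averaging the occupancy measures.

Since $\mathcal D\ge0$, (4) and (5) give, for every $\nu\in\mathcal P$,
$$\langle U_\nu,\nu-\bar\mu\rangle\le\frac1N\sum_k\langle U_{\mu_{\theta_k}},\nu-\mu_{\theta_k}\rangle\le\delta_N:=BT\sqrt{2\log|\mathbb A|/N}.$$
Apply this to $\bar\mu+t(\nu-\bar\mu)$ with $0<t\le1$. The function $U$ of this law differs from $U_{\bar\mu}$ by at most $\Lambda t$, where $\Lambda=\max|\Phi_u|$. Therefore
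$$\operatorname{gap}(\bar\mu)\le\delta_N/t+2\Lambda t .$$
Taking $t$ of order $\epsilon$ shows that $N=O(T^2\log|\mathbb A|/\epsilon^4)$ iterations suffice.

Rounding the values $Q_{\theta_k}$ to within $\zeta$ adds at most $2T\zeta$ to $\delta_N$, and the gap is Lipschitz in the law. Polynomially many bits are therefore enough.

**Part (b).** We use the following theorem of Rubinstein [20]. There is a constant $\epsilon_0>0$ such that it is PPAD-complete to find an $\epsilon_0$-approximate Nash equilibrium of a polymatrix game of degree 3, with two actions per player and payoffs in $[0,1]$.

Let $p_i$ be the probability that player $i$ takes action 1. The advantage of that action is $(b+Mp)_i$. Here $|b_i|\le3$, $|M_{ij}|\le2$, and $M_{ij}=0$ unless $i$ and $j$ are neighbors. The task is to find $p$ with
$$\max_{t\in[0,1]}(t-p_i)(b+Mp)_i\le\epsilon_0\quad\text{for all }i.\tag{8}$$

Lemma 3 does not apply to $M$ directly, since its symmetric part need not be positive semidefinite. We add a diagonal term to make it so, and then cancel that term using only skew-symmetric couplings. With $\mathbf e_i$ the unit vectors, let
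$$P_0=\sum_i\mathbf e_i\mathbf e_i^\top+\sum_{(i,j):\,M_{ij}\ne0}\big(\mathbf e_i+\tfrac12M_{ij}\mathbf e_j\big)\big(\mathbf e_i+\tfrac12M_{ij}\mathbf e_j\big)^\top=\tfrac12(M+M^\top)+\operatorname{diag}(c_i).$$
We have $1\le c_i\le7$, and the absolute row sums of $P_0$ are at most 13.

Put $L=\lceil30/\epsilon_0\rceil$ and $\zeta=L^{-3}$. Add variables $q_{ij}\in[0,1]$ for $1\le j\le L$, and define
$$f_i=(b+Mp)_i+c_i\Big(p_i-\frac1L\sum_{j=1}^L q_{ij}\Big),\qquad f_{ij}=\frac{c_i}L\Big(p_i-\frac jL\Big).$$
Let $y=(p,q)\in[0,1]^n$. The linear part of $f$ is a skew-symmetric matrix plus $P_0$, padded with zeros.

Fix a rational constant $a$ with $|a^2\kappa-1|\le\zeta/26$. Apply Lemma 3 with the constant and skew-symmetric parts of $f$, with $P=a^2P_0$, and with $\varepsilon=\zeta/2$. Then $\|V-f\|_\infty\le\zeta$ on $[0,1]^n$.

Build an MDP with $n$ equally likely initial states and $T=1$. In state $k$, action 0 has return law $\nu_0$ and action 1 has return law $\nu_0+n\chi_k$. The policy that takes action 1 with probabilities $y$ has law $\nu_y$, and
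$$\operatorname{gap}(\nu_y)=\lambda\sum_k\max_{t\in[0,1]}(t-y_k)V_k(y).$$
Choose a rational inverse polynomial $\epsilon\le\lambda\zeta$. All the summands are nonnegative, so any $\epsilon$-equilibrium satisfies
$$\max_{t\in[0,1]}(t-y_k)f_k(y)\le2\zeta\quad\text{for every coordinate }k.\tag{9}$$

If $j\le Lp_i-1$, then $f_{ij}\ge L^{-2}$, and (9) gives $q_{ij}\ge1-2/L$. If $j\ge Lp_i+1$, it gives $q_{ij}\le2/L$ in the same way. Hence
$$\Big|p_i-\frac1L\sum_jq_{ij}\Big|\le\frac4L,\qquad\text{and so}\qquad |f_i-(b+Mp)_i|\le\frac{28}L .$$
By (9), the left side of (8) is at most $2\zeta+28/L\le\epsilon_0$. ∎

### C.3 Proof of Theorem 4

**Part (a).** Apply Lemma 3 with $P=0$, a small $\varepsilon$ to be chosen below, and
$$b=\begin{pmatrix}-1\\1\\1\end{pmatrix},\qquad K=\begin{pmatrix}0&2&2\\-2&0&3\\-2&-3&0\end{pmatrix}.$$
The episode starts in state 1 or state 3, with equal probability.

- In state 1, action 0 yields the return law $\nu_0$, and action 1 leads to state 2.
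- In state 2, actions 0 and 1 yield $\nu_0+2\chi_1$ and $\nu_0+2\chi_1+2\chi_2$.
- In state 3, actions 0 and 1 yield $\nu_0$ and $\nu_0+2\chi_3$.

Short episodes are padded with states in which the action has no effect. If $p_i$ is the probability of action 1 in state $i$, then the return law is $\nu_y$ with $y=(p_1,p_1p_2,p_3)$.

Let $v_i$ be the logit of action 1 minus that of action 0 in state $i$, and put $\xi_i=v_i+\sinh v_i$. Then $p_i$ tends to $0$ or $1$ as $\xi_i$ tends to $-\infty$ or $+\infty$. Since $d\xi_i/dv_i=1/(2p_i(1-p_i))$, the plain flow is
$$\dot\xi=\lambda\,(V_1+p_2V_2,\ p_1V_2,\ V_3).$$
After rescaling time, it satisfies the following equations, each with an error of at most $2\varepsilon$:
$$\dot\xi_1=-1+2p_3+p_2(1+3p_3),\qquad \dot\xi_2=p_1(1-2p_1+3p_3),\qquad \dot\xi_3=1-2p_1-3p_1p_2.\tag{10}$$
Note that the equation for $\xi_i$ does not involve $p_i$.

First consider the limiting system, which has no error and has $p_i=\mathbf 1\{\xi_i>0\}$. Start it at $(0,-q,1)$ with $q\in[\frac13,\frac23]$, and put $a=(2-q)/8\in[\frac16,\frac5{24}]$. The solution is the following polygon.

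| Phase | $(p_1,p_2,p_3)$ | Velocity | Endpoint |
|---|---|---|---|
| 1 | $(1,0,1)$ | $(1,2,-1)$ | $(q/2,\ 0,\ 4a)$ |
| 2 | $(1,1,1)$ | $(5,2,-4)$ | $(1+a,\ 2a,\ 0)$ |
| 3 | $(1,1,0)$ | $(0,-1,-4)$ | $(1+a,\ 0,\ -8a)$ |
| 4 | $(1,0,0)$ | $(-1,-1,-1)$ | $(0,\ -1-a,\ -1-9a)$ |
| 5 | $(0,0,0)$ | $(-1,0,1)$ | $(-1-9a,\ -1-a,\ 0)$ |
| 6 | $(0,0,1)$ | $(1,0,1)$ | $(0,\ -1-a,\ 1+9a)$ |

The final point is $(1+9a)(0,-q',1)$, where $1+9a\ge\frac52$ and $q'\in[\frac{29}{69},\frac7{15}]\subset(\frac13,\frac23)$.

Now let $\xi$ solve the true system from $E(0,-q,1)$. We claim that $\xi(Et)/E$ converges to the polygon as $E\to\infty$ and $\varepsilon\to0$. The convergence is uniform in $q$, and holds up to slightly after the end of phase 6.

To see this, take any such sequence with $q$ convergent. The rescaled paths are uniformly Lipschitz, so a subsequence converges uniformly. Near any time at which the other two coordinates of the limit are nonzero, its $i$th coordinate obeys the limiting equation, because that equation does not involve $p_i$. On the polygon at most one coordinate vanishes at a time, and that coordinate has nonzero velocity. The limit must therefore cross each coordinate plane as the polygon does, and it equals the polygon phase by phase. This proves the claim.

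We can therefore fix $\varepsilon$ and $E_0$ so that the following holds. Every solution starting at a point $E(0,-q,1)$ of
$$\mathcal S=\big\{E(0,-q,1):E\ge E_0,\ \tfrac13\le q\le\tfrac23\big\}$$
passes close to the six listed policies in turn, and returns to $\mathcal S$ with $E$ at least doubled. It then does so infinitely often. The flow crosses $\mathcal S$ transversally, so a nonempty open set of initial parameters reaches $\mathcal S$.

The quantity $V_3=\lambda^{-1}\langle U_\mu,\chi_3\rangle$ is a continuous function of the return law $\mu$. In the middle of each phase 4 it is close to $-1$, and in the middle of each phase 5 it is close to $1$. So the return law does not converge. At the latter times, switching to action 1 in state 3 gains $\lambda(1-p_3)V_3\ge\lambda/2$, so the gap does not tend to zero.

**Part (b).** Let $Z_0(\theta)=1+\sum_je^{\theta_j}$. By the $C^1$ Weierstrass theorem in the variables $e^{\theta_j}$, there is a finite sum
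$$Y(\theta)=\sum_k\gamma_k\,e^{\langle n_k,\theta\rangle}\,\mathbf e_{j_k}$$
such that $Y/Z_0^2$ is within $\varepsilon/3$ of $X$ in $C^1(\mathcal C)$.

For each $k$, create two actions $a_k^\pm$ with features $(n_k\pm\mathbf e_{j_k})/2$, and set $K_{a_k^+a_k^-}=\gamma_k=-K_{a_k^-a_k^+}$. Add $L$ actions for each of the features $0,\mathbf e_1,\dots,\mathbf e_d$. Set all other entries of $K$ to zero.

Let $Z(\theta)$ be the softmax normalizer and $\bar\psi$ the mean feature. Since $\nabla\pi_a=\pi_a(\psi_a-\bar\psi)$ and $\pi^\top K\pi=0$,
$$\sum_a(K\pi)_a\nabla\pi_a=\sum_{a,a'}K_{aa'}\pi_a\pi_{a'}\psi_a=\frac{Y}{Z^2}.$$
As $L\to\infty$, $Z/L\to Z_0$ in $C^1(\mathcal C)$. Fix $L$ so that $L^2Y/Z^2$ is within $2\varepsilon/3$ of $X$.

Apply Lemma 3 with this $K$, $b=0$ and $P=0$, and give action $a$ the law $\nu_0+\chi_a$. By Lemma 1, $G=\lambda\sum_aV_a(\pi)\nabla\pi_a$. If the accuracy in Lemma 3 is small enough, then $L^2G/\lambda$ is within $\varepsilon$ of $X$.

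For the natural gradient, let $\mathcal F_0$ be the Fisher matrix of the softmax policy on the features $0,\mathbf e_1,\dots,\mathbf e_d$. It is invertible, and $\mathcal F\to\mathcal F_0$ in $C^1(\mathcal C)$ as $L\to\infty$. Repeat the construction with the target $\mathcal F_0X$ and a smaller tolerance. ∎

### C.4 Proof of Corollary 1

Apply Theorem 4(b) on $[-2,2]^2$ with $X(\theta)=(1-\|\theta\|^2)\theta+\theta^\perp$, where $\theta^\perp$ is $\theta$ rotated by a right angle. For small $\varepsilon$, the field $G$ has a positive angular component on the annulus. Near both boundary circles, it points strictly into the annulus.

The step $\Delta$ satisfies the first-order condition $\frac\alpha2\|\Delta\|\Delta=G+H_k\Delta$. On the annulus, $\|G\|$ is bounded above and away from zero. Hence $\|\Delta\|=\Theta(\alpha^{-1/2})$, and the direction of $\Delta$ is within $O(\alpha^{-1/2})$ of the direction of $G$. For large $\alpha$, each step therefore stays in the annulus and increases the polar angle by at least a fixed positive amount. ∎

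## D Proof of Theorem 5

Write $g=h_m$. By (2) and (A2), $W$ is strictly increasing, so $g$ is strictly concave. Also $g(1)=\frac1m\sum_iw_i>0$ and $g'(0)=w_m>0$. Thus $g>0$ on $(0,1]$. For any law $\mu$, with $S=1-F_\mu$,
$$U_\mu(r)=r\int_0^1g'\big(1-F_\mu(r,z)\big)\,dz,\qquad \langle U_\mu,\mu\rangle=\sum_rr\,\big[g(S(r-))-g(S(r))\big]=\rho_g(\mu).\tag{11}$$
With Lemma 1, this also proves the order-statistic formula for $\rho_{h_m}$ in Section 6.

**Part (a).** Let $\mu=\mu^*$, let $\nu\in\mathcal P$, and put $S_\nu=1-F_\nu$. For $v<r$ we have $S(v)\ge1-F_\mu(r,z)$. Since $g'$ is decreasing, $\int_0^rg'(S(v))\,dv\le U_\mu(r)$. Integrating against $\nu$ and using the equilibrium condition gives
$$\int g'(S)\,S_\nu\le\langle U_\mu,\nu\rangle\le\rho_g(\mu).$$
By concavity, and since $tg'(t)\ge(2-C_m)g(t)$,
$$\rho_g(\nu)\le\rho_g(\mu)+\int g'(S)(S_\nu-S)\le2\rho_g(\mu)-\int S\,g'(S)\le C_m\,\rho_g(\mu).$$

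For sharpness, fix $t\in(0,1]$ and $0<\beta<g(t)-tg'(t)$. Let $a>0$ be small, and put $p=a\beta/w_m$. Consider two arms.

- The first, with law $\mu$, pays $a$ with probability $t$, and $0$ otherwise.
- The second, with law $\nu$, pays $1$ with probability $p$, pays $a-a^2$ with probability $t-p$, and pays $0$ otherwise.

By (11), $U_\mu(1)=w_m$, $U_\mu(a-a^2)=(a-a^2)g'(t)$ and $U_\mu(0)=0$. For small $a$, it follows that
$$\langle U_\mu,\nu\rangle=a\big(\beta+tg'(t)\big)+O(a^2)<a\,g(t)=\langle U_\mu,\mu\rangle .$$
So $\mu$ is an equilibrium. On the other hand,
$$\rho_g(\nu)=(a-a^2)g(t)+(1-a+a^2)g(p)=a\big(g(t)+\beta\big)+O(a^2).$$
Let $a\to0$, and then let $\beta\uparrow g(t)-tg'(t)$. The ratio $\rho_g(\nu)/\rho_g(\mu)$ tends to $2-tg'(t)/g(t)$, whose supremum over $t$ is $C_m$.

**Part (b).** By (11) and Markov's inequality,
$$U_{\mu^*}(r)\ge r\big(w_m-\|g''\|_\infty\,\mu^*[r,1]\big)\ge w_mr-\|g''\|_\infty\,\mathbb E_{\mu^*}R .$$
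Since $g(t)\le w_mt$, every $\nu\in\mathcal P$ satisfies
$$w_m\mathbb E_\nu R-\|g''\|_\infty\,\mathbb E_{\mu^*}R\le\langle U_{\mu^*},\nu\rangle\le\rho_g(\mu^*)\le w_m\mathbb E_{\mu^*}R .$$
Rearranging gives the claim.

**Part (c).** Let $r^*$ be the largest achievable return. In a deterministic MDP, the point mass $\mu$ at $r^*$ belongs to $\mathcal P$. For $0\le r<r^*$, (11) and concavity give
$$U_\mu(r)=r\,g'(1)\le r\,g(1)\le r^*g(1)=U_\mu(r^*).$$
Hence $\mu$ is an equilibrium. ∎
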